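# A Short Proof of the Performance Bound for Predictive Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Preference Learning (PPL) trains an agent on preference pairs extrapolated from human interventions. Cai, Peng, and Zhou bound the agent's performance gap in terms of state distribution shift, label error, and optimization error. Their proof passes through five lemmas and two auxiliary loss functions. We give a direct proof whose only analytic tools are the Cauchy–Schwarz inequality and $\tanh x\le x$ for $x\ge0$. The idea is to discard the even part of the logistic loss on the recorded data before changing the data distribution. Label errors then act on a single bounded statistic, and no idealized loss has to be analyzed. Under the original assumptions, this argument gives a stronger bound, in which the coefficient of the label error no longer diverges as the loss parameter $\beta$ tends to zero.

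## 1 Introduction

An agent trained by imitation can reach states that its demonstrations do not cover. Interactive imitation learning addresses this by collecting expert feedback while the agent acts [6]. In PPL, introduced by Cai, Peng, and Zhou [1], one intervention supplies feedback at several states: the pair consisting of the human's action and the rejected action is copied along the agent's predicted trajectory. Copying improves state coverage, but a copied label may be wrong.

The main theorem of [1] (Theorem 4.1, stated formally as Theorem F.1) quantifies this trade-off. Its proof first replaces each policy's empirical loss by a loss on ideal labels. It then linearizes the two ideal losses and applies Pinsker's inequality. The first replacement costs the label error times the whole size of the loss. That size is at least $\log 2$, although the part of the loss that distinguishes the policies is only of order $\beta$.

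We begin instead with the difference of the two empirical losses. The constant $\log 2$ cancels at once, and the rest of the proof concerns one statistic that does not involve $\beta$. This note makes three contributions.

1. We give a short, self-contained proof of the theorem of [1], with no added assumptions and no auxiliary lemmas. The whole argument is in Appendix A.
2. We reduce the coefficient of the label error from $2M+2\beta^{-1}\log 2$ to $M$, where $M$ bounds the policies' log-probability differences. We also halve the distribution shift term and the additive remainder.
3. We derive the remainder-free form that [1] states for small $\beta$, and show by example how its quantifiers must be read.

## 2 Related Work

**Guarantees for Imitation Learning.** The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep its overall route from the loss to a distance between policies, and from that distance to the return. The observation that ideal pairs turn the linear part of the loss into a symmetrized KL divergence is also from [1]. Our last step reproves the performance difference identity of Kakade and Langford [4] by the usual telescoping sum. Its use with a bounded expert advantage follows Ross, Gordon, and Bagnell [6].

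**Even and Odd Parts of the Logistic Loss.** Jaakkola and Jordan [2] use the splitting of the logistic loss into a linear function and an even function. Patrini et al. [5] develop this splitting for classification, where label flips affect only the linear part. In PPL, label errors change the compared actions themselves, so they also affect the even part. We handle this by bounding that part pointwise.

**Divergence Inequalities.** We need only the symmetrized form of Pinsker's inequality, which is easier to prove than the usual form. Our one-line derivation is the classical comparison through triangular discrimination; see Topsøe [8] and Taneja [7]. Jakšić [3, Remark 6.1] gives another short derivation. None of these individual tools is new. Our contribution is the shorter argument assembled from them and the bound it yields.

## 3 Problem Formulation

We use the setting of [1]. A Markov decision process has states $s$, actions $a$, a bounded reward $r$, a discount factor $\gamma\in(0,1)$, and a fixed initial distribution. A policy $\pi$ has return and discounted state distribution

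$$
J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),
\qquad
d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t\in\cdot\,).
$$

The human policy is $\pi_h$ and the novice policy is $\pi_n$. We write $Q^*$ for the Q-function of $\pi_h$, and $V^*(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}Q^*(s,a)$. Total variation is $D_{\rm TV}(P,P')=\frac12\|P-P'\|_1$. For continuous actions, read policies as densities with respect to a common measure and sums over actions as integrals.

**Preference Loss.** The buffer $\mathcal D_{\rm pref}$ is a finite, nonempty multiset of triples $(s,a^+,a^-)$, and $\mathbb E_{\mathcal D}$ denotes the average over it. For $\beta>0$ and $\sigma(x)=(1+e^{-x})^{-1}$, PPL uses the contrastive loss of [9]:

$$
\mathcal L_{\rm pref}(\pi)=\mathbb E_{\mathcal D}\big[-\log\sigma(\beta u_\pi)\big],
\qquad
u_\pi(s,a^+,a^-)=\log\frac{\pi(a^+\mid s)}{\pi(a^-\mid s)}.
$$

We call $u_\pi$ the margin of $\pi$, and write $u_h,u_n$ for the margins of $\pi_h,\pi_n$.

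**Error Terms.** Let $d_{\rm pref}$ be the state marginal of the buffer, and let $\rho^s_{\rm pref}$ be its conditional distribution of $(a^+,a^-)$ given $s$. Ideal pairs have distribution $\rho^s_{\rm ideal}=\pi_h(\cdot\mid s)\otimes\pi_n(\cdot\mid s)$. The distribution shift, label error, and optimization error are

$$
\begin{aligned}
\delta_{\rm dist}&=D_{\rm TV}(d_{\pi_n},d_{\rm pref}),\\
\delta_{\rm pref}&=\mathbb E_{s\sim d_{\rm pref}}D_{\rm TV}(\rho^s_{\rm ideal},\rho^s_{\rm pref}),\\
\epsilon&=\mathcal L_{\rm pref}(\pi_n)-\mathcal L_{\rm pref}(\pi_h).
\end{aligned}
$$

We allow $\epsilon$ to be negative. The symbol $\mathbb E_{\rm ideal}$ averages over $s\sim d_{\rm pref}$ and $(a^+,a^-)\sim\rho^s_{\rm ideal}$.

## 4 Method

### 4.1 The Margin Difference

The proof follows one statistic, the margin difference $z=u_h-u_n$. Its mean on the buffer is controlled by $\epsilon$, because the odd part of the logistic loss is exactly linear. Its mean on ideal pairs dominates the squared distance between the policies. Since $z$ is bounded, the two means differ by at most a multiple of $\delta_{\rm pref}$. The logistic loss itself is never evaluated outside the buffer.

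### 4.2 Analysis

The assumptions below are exactly those of [1].

**Theorem 4.1.** *Let $U,M>0$, and suppose that for all $s,a,a'$ and both $\pi\in\{\pi_h,\pi_n\}$,*

$$
|Q^*(s,a)-Q^*(s,a')|\le U,
\qquad
|\log\pi(a\mid s)-\log\pi(a'\mid s)|\le M.
$$

*Then, for every $\beta>0$,*

$$
J(\pi_h)-J(\pi_n)\le\frac{U}{1-\gamma}
\left(\sqrt{\frac{\epsilon}{2\beta}+M\delta_{\rm pref}+\frac{\beta M^2}{16}}+\delta_{\rm dist}\right),
\tag{1}
$$

*and the quantity under the root is nonnegative. In particular, the bound of [1, Theorem F.1] holds:*

$$
J(\pi_h)-J(\pi_n)\le\frac{U}{1-\gamma}
\left(\sqrt{\frac{\epsilon+4(\beta M+\log2)\delta_{\rm pref}}{2\beta}+\frac{\beta M^2}{8}}+2\delta_{\rm dist}\right).
\tag{2}
$$

In the body of [1], the bound (2) is summarized as $O(\sqrt{\epsilon+\delta_{\rm pref}}+\delta_{\rm dist})$ for small enough $\beta$. The next statement makes this precise. It displays the factor $\beta^{-1/2}$, as the appendix of [1] does.

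**Corollary 4.2.** *Fix a buffer and two policies satisfying the assumptions of Theorem 4.1. For all sufficiently small $\beta>0$, we have $\epsilon+\delta_{\rm pref}\ge0$ and*

$$
J(\pi_h)-J(\pi_n)\le\frac{U}{1-\gamma}
\left(\sqrt{\frac{\epsilon+\delta_{\rm pref}}{\beta}}+\delta_{\rm dist}\right).
$$

The gain in (1) matters most when $\beta$ is small. The quantity under the root in (2) is at least $2\beta^{-1}\delta_{\rm pref}\log2$. Hence (2) is no better than the trivial bound $U/(1-\gamma)$ once $\delta_{\rm pref}\ge\beta/(2\log2)$. At the value $\beta=0.1$ used in the experiments of [1], this threshold is about $0.072$. The label term in (1) does not depend on $\beta$.

Appendix A proves the theorem, and Appendix B proves the corollary.

## 5 Comparison and Examples

### 5.1 Baseline Comparison

Table 1 compares the two proofs and their conclusions.

**Table 1:** The proof in Appendices F and G of [1], and the proof given here.

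| | Cai, Peng, and Zhou | This note |
|---|---|---|
| Supporting lemmas | Five | None |
| Auxiliary losses | Ideal loss and its linearization | None |
| Transfers between recorded and ideal pairs | Two, of the nonlinear loss | One, of $z$ |
| Control of the policy distance | Pinsker twice, then Jensen | $\tanh x\le x$ and one Cauchy–Schwarz |
| Coefficient of $\delta_{\rm pref}$ under the root | $2M+2\beta^{-1}\log2$ | $M$ |
| Remainder under the root | $\beta M^2/8$ | $\beta M^2/16$ |
| Coefficient of $\delta_{\rm dist}$ | $2$ | $1$ |

### 5.2 Two-Action Examples

These examples are not needed for the proof. Take one state, actions $\{0,1\}$, and reward $r(s,a)=a$, so that $U=1$ and $\delta_{\rm dist}=0$. Let $\pi_h$ and $\pi_n$ choose action $1$ with probabilities $h$ and $n$, whose log-odds are $x$ and $y$. The performance gap is $(h-n)/(1-\gamma)$.

For rational $h,n$, a finite buffer can reproduce the ideal pair distribution exactly, so $\delta_{\rm pref}=0$. The identity in (4) below then reads

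$$
\epsilon=\frac\beta2(h-n)(x-y)+(h+n-2hn)\log\frac{\cosh(\beta y/2)}{\cosh(\beta x/2)}.
$$

**The bound can be nearly attained.** Take $h=\frac12+\eta$ and $n=\frac12-\eta$, with $M=x=-y$. Then $\epsilon=2\beta\eta M$, and $M\sim4\eta$ as $\eta\downarrow0$. The ratio of the right side of (1) to the true gap tends to $\sqrt{1+\beta/4}$.

**The remainder cannot be dropped at a fixed $\beta$.** Fix any $\beta>0$. Take $h=\frac34$, $M=\log3$, and $n\in[\frac14,\frac34]$. The formula for $\epsilon$ is positive at $n=\frac14$. At $n=\frac34$ it vanishes and has positive derivative in $n$, so it is negative just to the left. It therefore has a first zero $n_0\in(\frac14,\frac34)$.

Along rational $n\uparrow n_0$, the error $\epsilon$ is positive and tends to zero, while the gap tends to $(\frac34-n_0)/(1-\gamma)>0$. So no bound $C(\sqrt{\epsilon+\delta_{\rm pref}}+\delta_{\rm dist})$ holds with $C$ depending only on $U,M,\gamma,\beta$. The threshold in Corollary 4.2 must therefore depend on the instance. In particular, the condition $\beta\le M^{-2}$ mentioned before Theorem F.1 of [1] does not remove the remainder uniformly. The formal bound (2) is unaffected.

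## 6 Conclusion

The performance bound for PPL follows from comparing two means of the margin difference. Extracting this statistic before changing the label distribution removes the need for an ideal loss. It also shows that the factor $1/\beta$ on the label error in (2) is unnecessary.

**Limitations.** We inherit the bounded log-probability assumption of [1], which excludes deterministic policies when there is more than one action. We also inherit its use of total variation, under which a finite buffer has $\delta_{\rm pref}=1$ whenever the policies have no atoms. The bound does not show that training makes the three error terms small.

## A Proof of Theorem 4.1

*Proof.* Put

$$
z=u_h-u_n,
\qquad
\tau(s)=D_{\rm TV}\big(\pi_h(\cdot\mid s),\pi_n(\cdot\mid s)\big),
\qquad
T=\mathbb E_{s\sim d_{\rm pref}}\tau(s).
$$

If a function $f$ takes values in an interval of length $c$, then subtracting the midpoint of that interval gives

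$$
\mathbb E_Pf-\mathbb E_{P'}f\le\tfrac c2\|P-P'\|_1=c\,D_{\rm TV}(P,P').
\tag{3}
$$

**From the loss to the margin difference.** We have the identity $-\log\sigma(x)=\log2-\frac x2+\log\cosh\frac x2$. Integrating $0\le\tanh t\le t$ over $[0,|x|/2]$ gives $0\le\log\cosh\frac x2\le\frac{x^2}8$. Since $|u_h|\le M$,

$$
\epsilon
=\mathbb E_{\mathcal D}\left[\frac{\beta z}{2}+\log\cosh\frac{\beta u_n}{2}-\log\cosh\frac{\beta u_h}{2}\right]
\ge\frac\beta2\,\mathbb E_{\mathcal D}z-\frac{\beta^2M^2}{8}.
\tag{4}
$$

**From the margin difference to the policy distance.** On pairs $(s,a)$ with $d_{\rm pref}(s)>0$, consider the probability distributions $p=d_{\rm pref}(s)\pi_h(a\mid s)$ and $q=d_{\rm pref}(s)\pi_n(a\mid s)$. With $w=\log(p/q)$, we have

$$
z=w(s,a^+)-w(s,a^-),
\qquad
\frac{|p-q|}{p+q}=\tanh\frac{|w|}{2}\le\frac{|w|}{2}.
$$

Therefore

$$
4T^2=\Big(\sum_{s,a}|p-q|\Big)^2
\le\sum_{s,a}\frac{2(p-q)^2}{p+q}
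\le\sum_{s,a}(p-q)\,w
=\mathbb E_{\rm ideal}\,z
\le\mathbb E_{\mathcal D}z+4M\delta_{\rm pref}.
\tag{5}
$$

The first inequality is Cauchy–Schwarz with $\sum(p+q)=2$. The second uses the preceding display and the fact that $p-q$ and $w$ have the same sign. The equality after it holds because, for ideal pairs, $(s,a^+)\sim p$ and $(s,a^-)\sim q$. The last inequality is (3) at each state, since $z\in[-2M,2M]$. Combining (4) and (5) gives

$$
T^2\le\frac{\epsilon}{2\beta}+M\delta_{\rm pref}+\frac{\beta M^2}{16}.
\tag{6}
$$

**From the policy distance to the return.** The function $V^*$ is bounded, and $\mathbb E\,V^*(s_0)=J(\pi_h)$. Given $(s_t,a_t)$, the mean of $r(s_t,a_t)+\gamma V^*(s_{t+1})$ is $Q^*(s_t,a_t)$. Telescoping along a trajectory of $\pi_n$ thus gives

$$
\begin{aligned}
J(\pi_h)-J(\pi_n)
&=\mathbb E_{\pi_n}\sum_{t\ge0}\gamma^t\big[V^*(s_t)-r(s_t,a_t)-\gamma V^*(s_{t+1})\big]\\
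&=\frac1{1-\gamma}\,\mathbb E_{s\sim d_{\pi_n}}\Big[\mathbb E_{a\sim\pi_h(\cdot\mid s)}Q^*(s,a)-\mathbb E_{a\sim\pi_n(\cdot\mid s)}Q^*(s,a)\Big]\\
&\le\frac U{1-\gamma}\,\mathbb E_{s\sim d_{\pi_n}}\tau(s)
\;\le\;\frac U{1-\gamma}\,(T+\delta_{\rm dist}).
\end{aligned}
\tag{7}
$$

The two inequalities are (3), applied to $Q^*(s,\cdot)$ with $c=U$ and to $\tau$ with $c=1$. Substituting (6) into (7) proves (1), and (2) follows by comparing coefficients. $\square$

## B Proof of Corollary 4.2

*Proof.* By (7), it suffices to show that $\beta T^2\le\epsilon+\delta_{\rm pref}$ for small $\beta$. Neither $T$ nor $\delta_{\rm pref}$ depends on $\beta$. If both vanish, the two policies agree on the buffer, so $\epsilon=0$ and the claim holds. Otherwise, for all sufficiently small $\beta$,

$$
2\beta M\delta_{\rm pref}+\frac{\beta^2M^2}{8}\le\delta_{\rm pref}+\beta T^2.
$$

Multiplying (6) by $2\beta$ then gives $2\beta T^2\le\epsilon+\delta_{\rm pref}+\beta T^2$, as required. $\square$
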